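# One Mamba Layer Needs Θ(d log² N) States to Decay Its Step Size in In-Context Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained Mamba layer is known to solve $d$-dimensional linear regression in context by a variant of online gradient descent with a constant step size. Online learners are judged by their regret, and over $N$ noisy examples a constant step size pays $\sqrt N$ where a decaying one pays $\log N$. Single layers with fixed transitions are known to be stuck at $\sqrt N$. We ask whether selection lets a single layer decay its step size, and find that it does, at a cost in state size. With $S$ state variables and polynomially bounded weights, the optimal regret is
$$\sqrt N\,\exp\big(-\Theta(\sqrt{S/d})\big)+\Theta(\log N),$$
up to a polylogarithmic factor in the first term. Hence no fixed state size improves the exponent $1/2$, and $\Theta(d\log^2N)$ states are necessary and sufficient for logarithmic regret. The lower bound holds for real diagonal recurrences with arbitrary nonlinear gates, and explicit S6 heads attain the upper bound. The cost is due to diagonality: a triangular recurrence with $d+1$ states already has regret $O(N^{1/3})$.

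## 1 Introduction

Mamba (Gu and Dao, 2024) replaces attention by a linear recurrence whose diagonal forget gates are selected by the current token. It applies the same update at every position, so one set of weights must serve every context length.

Linear regression is the standard test case for the theory of in-context learning (ICL) (Garg et al., 2022). Jiang et al. (2025) trained one S6 layer on this task with its gate frozen. They showed that a projection of its state follows
$$\tilde h_t=\tilde h_{t-1}+(1-\alpha)(\beta\,y_tx_t-\tilde h_{t-1}),\tag{1}$$
which they interpret as online gradient descent. The step size $1-\alpha\approx(\ln2)/N$ is constant and is chosen for one prompt length $N$.

This interpretation invites a question about regret, the loss summed over all context lengths below $N$. The trained solution (1) has regret of order $N$, because it remains badly biased through the first half of the prompt. The best constant step size gives order $\sqrt N$, and Arda et al. (2026) proved that no single layer with fixed transitions does better. With $\beta=1$ and step size $1/t$, recursion (1) would become a running mean and would have regret of order $\log N$.

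*Can selection supply this decaying step size?* It cannot do so directly. The gate sees only the current token, and every token has the same distribution, so the gate carries no information about $t$. We show that an indirect route exists, and we determine what it costs. Our contributions are the following.

- We determine the optimal regret of one selective diagonal layer as a function of its state size, up to a polylogarithmic factor and the constant in the exponent. Selection breaks the $\sqrt N$ floor without depth or normalization, but every polynomial improvement requires $\Omega(d\log^2N)$ states.
- We identify a mechanism that achieves this. A product of gates treats old and new tokens alike, and a bank of such products with geometrically spaced time scales computes a running mean.
- We show what the gates must see. If they ignore the labels, the floor persists at every state size. It also persists for the single-gate layer of Jiang et al., where the retuned recursion (1) is asymptotically optimal up to a factor $1+O(1/d)$.

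## 2 Related Work

**In-Context Learning.** At a fixed context length, one layer of linear attention learns one step of gradient descent (Zhang et al., 2024; Mahankali et al., 2024). Gated linear attention implements a weighted version of this step (Li et al., 2025). Mamba's nonlinear gate also enables feature learning for single-index targets (Oh et al., 2025).

The closest work is Arda et al. (2026), who study cumulative regret in noisy in-context regression. They prove a $\sqrt N$ floor with a sharp constant for predictors whose weights depend only on the lag. This covers one-layer state-space models (SSMs) with fixed transitions, and an exponential kernel attains the floor. They also observe that normalization or additional depth escapes it. We treat one selective layer, whose weights need not depend on the lag alone.

**State Size and Context Length of SSMs.** Buitrago Ruiz and Gu (2025) and Rathjens et al. (2026) study failures of length generalization empirically. Cirone et al. (2024) characterize the expressivity of diagonal selective SSMs. Their analysis uses the fact that a product of diagonal gates is the exponential of a sum over tokens, and so does our construction.

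Song (2026) proves an $e^{-\Theta(\sqrt S)}$ law for forecasting processes with power-law memory, and extends the lower bound to gated recurrences by averaging the transition. There the target is a lag kernel, and fixed transitions attain the rate. Here no lag kernel beats $\sqrt N$, and the entire gain comes from selection.

Our tools are classical. Approximating $1/n$ by exponential sums is standard (Braess and Hackbusch, 2005). Root-exponential lower bounds from Blaschke products come from quadrature theory (Newman, 1979; Andersson, 1980), and we use the matrix products of Potapov (1955).

## 3 Problem Setup

**Data Model.** Draw $w\sim\mathcal N(0,I_d)$. The tokens are $e_t=(x_t,y_t)$, where
$$x_t\sim\mathcal N(0,I_d),\qquad y_t=w^\top x_t+\sigma\xi_t,\qquad \xi_t\sim\mathcal N(0,1).$$
The query token is $e_q=(x_q,0)$ with $x_q\sim\mathcal N(0,I_d)$. All these Gaussians are independent. Jiang et al. take $\sigma=0$. We write $\mathbb E_w$ for expectation given $w$.

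**Mamba Model.** A *head* is one S6 channel:
$$h_t=e^{\Delta_tA}h_{t-1}+A^{-1}(e^{\Delta_tA}-I)B_tu_t,\qquad o_t=C_t^\top h_t,\qquad h_0=0.\tag{2}$$
Here $A$ is diagonal with negative entries, $B_t$ and $C_t$ are affine functions of $e_t$, and $\Delta_t=\mathrm{softplus}(w_\Delta^\top e_t+b_\Delta)$. The scalar input $u_t$ is either the label entry of the token or the constant $1$, which an embedding bias provides. For a scalar state with $A=-1$, (2) becomes
$$h_t=(1-g_t)h_{t-1}+g_tB_tu_t,\qquad g_t=\mathrm{sigmoid}(w_\Delta^\top e_t+b_\Delta).\tag{3}$$

A *Mamba layer* is a collection of heads with separate parameters, and $S$ is the total dimension of their states. To predict after $n$ examples, we feed $e_1,\dots,e_n,e_q$ and let $\hat y_n$ be the sum of the final outputs. The model of Jiang et al. is a single head that reads the label.

**Diagonal Layers.** Our lower bound holds for the larger class
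$$h_t=a(e_t)\odot h_{t-1}+b(e_t)\in\mathbb R^S,\qquad \hat y_n=c(x_q)^\top h_n+c_0(x_q).\tag{4}$$
Here $h_0$ is deterministic, $a$ takes values in $[-1,1]^S$, and $a,b,c,c_0$ are otherwise arbitrary measurable maps. This class contains all Mamba layers. It also contains the recurrences of Mamba-2 (Dao and Gu, 2024) and gated linear attention (Yang et al., 2024), with any tokenwise nonlinear embedding.

**Regret.** Define
$$\mathcal L_n=\tfrac12\,\mathbb E(\hat y_n-w^\top x_q)^2,\qquad \mathcal R_N=\sum_{n=0}^{N-1}\mathcal L_n.$$
Thus $\mathcal R_N$ is the expected cumulative square loss of predicting each label from the preceding examples, in excess of the loss of the true $w$. The parameters may depend on $N$ but not on $n$.

Throughout, $\lesssim$ and $\gtrsim$ hide factors that depend only on $d$ and $\sigma$, and $N$ exceeds a constant that depends only on $d$ and $\sigma$.

## 4 Main Results

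**Assumption 4.1.** (1) The noise level satisfies $\sigma>0$. (2) For some $\Lambda\ge1$, each of $|h_0|$, $\|b\|_{L^2}$, $\|c\|_{L^2}$ and $\|c_0\|_{L^2}$ is at most $\Lambda$.

Condition (1) is what makes a decaying step size necessary for general learners. Without noise, constant-step gradient descent on the square loss has bounded regret. Condition (2) enters our bound only through $\ln\Lambda$.

**Theorem 4.1.** *Let $S\ge d$.*

*(a) Lower bound. Under Assumption 4.1, every diagonal layer (4) satisfies*
$$\mathcal R_N\gtrsim\frac{\sqrt N}{\ln^5(N\Lambda)}\,\exp\big(-2\pi\sqrt{S/d}\big)+\ln N.$$

*(b) Upper bound. For every $\sigma\ge0$, there is a Mamba layer with at most $S$ heads of the form (3), and with $\Lambda\le N^{11}$, such that*
$$\mathcal R_N\lesssim\sqrt N\,\exp\big(-\tfrac12\sqrt{S/d}\big)+\ln N.$$

*(c) State size. If $S\ge d(\ln^2N+7)$, the layer in (b) has $\mathcal L_n\lesssim1/(n+1)$ for all $n\le N$ simultaneously. Conversely, suppose Assumption 4.1 holds with $\ln\Lambda\le N^{o(1)}$, and $\mathcal R_N\le N^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$. Then*
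$$S\ge(1-o(1))\,\frac{\varepsilon^2}{4\pi^2}\,d\ln^2N.$$

**Role of Selection.** With frozen gates, the weight of an example depends only on its age. The layer in (b) adds a weight that is common to all $n$ examples and depends only on $n$. When $S$ is as large as in (c), this weight is close to $1/n$ for $1\ll n\ll N$, as it would be under the step size $1/t$. The gates in the construction read the label and every input coordinate. The next result shows that little of this can be dropped.

**Theorem 4.2.** *The following bounds hold as $N\to\infty$, uniformly over state sizes and weights.*

*(a) Let $\sigma\ge0$. Consider a Mamba layer in which the $x$-parts of all vectors $w_\Delta$ are orthogonal to a subspace of dimension $p\ge2$. Then*
$$\mathcal R_N\ge(1-o(1))\,\tfrac p2\sqrt{(p-1)N}.$$

*(b) Let $\sigma>0$, and replace the gate in (4) by any bounded matrix $A(x_t)$ that does not depend on $y_t$. If $b,c,c_0$ are square integrable, then*
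$$\mathcal R_N\ge(1-o(1))\,\tfrac d2\,\sigma\sqrt N.$$

**Comparison with the Frozen Gate.** For $d\ge3$, part (a) applies to the layer of Jiang et al. with $p=d-1$, whatever the values of $w_\Delta$, $b_\Delta$ and $A$. Recursion (1) with its best constant step size has regret $(1+o(1))\frac d2\sqrt{(d+1+\sigma^2)N}$; see Arda et al. (2026) or Appendix A. For fixed $\sigma$, training the single gate can therefore improve the leading constant by a factor of at most $1+O(1/d)$.

**Comparison with Non-Diagonal Transitions.** The limitation in Theorem 4.1(a) is specific to diagonal gates.

**Proposition 4.3.** *Allow the gate in (4) to be a lower-triangular matrix that depends on $e_t$. For every $m\ge1$, some such layer with $(d+1)m$ states has $\mathcal R_N\lesssim mN^{1/(2m+1)}$.*

Regret $O(N^{1/3})$ thus takes $d+1$ states with triangular transitions and $\Omega(d\log^2N)$ states with diagonal ones.

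## 5 Proof Sketch

This section states the five lemmas behind Theorem 4.1. All proofs are in the appendix.

### 5.1 Influence Matrices

Project the prediction onto linear functions of the query:
$$\hat w_n=\mathbb E[x_q\hat y_n\mid e_1,\dots,e_n]=Rh_n+r_0,$$
where $R=\mathbb E[x_qc(x_q)^\top]$ has columns $r_1,\dots,r_S$ and $r_0=\mathbb E[x_qc_0(x_q)]$. Bessel's inequality gives
$$2\mathcal L_n\ge\mathbb E|\hat w_n-w|^2,\qquad \|R\|_F\le\Lambda,\qquad |r_0|\le\Lambda.\tag{5}$$

Let $m_n(w)=\mathbb E_w\hat w_n$, and let $J_n(w)$ be its Jacobian. We measure the influence of a token that has $j$ predecessors and $i$ successors by
$$K_{ij}(w)=\sigma^{-1}\,\mathbb E_w\big[\hat w_{i+j+1}\,\xi_{j+1}x_{j+1}^\top\big].$$

**Lemma 5.1 (Structure).** *For almost every $w$, there are $\lambda_s\in[-1,1]$ and $p_s,p_s'\in\mathbb R^d$ such that*
$$K_{ij}=\sum_{s=1}^S\lambda_s^i\,r_s\Big(p_s+p_s'\sum_{l=0}^{j-1}\lambda_s^l\Big)^{\!\top},\qquad J_n=\sum_{i+j=n-1}K_{ij}.\tag{6}$$
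*Moreover,*
$$\mathbb E_w|\hat w_n-w|^2\ge|m_n-w|^2+\sigma^2\sum_{i+j=n-1}\|K_{ij}\|_F^2.\tag{7}$$

The rates $\lambda_s$ depend on $w$, so averaging (6) over $w$ would destroy its finite structure. We must argue at each $w$ separately. For this we need a small bias to force $J_n\approx I$, which could fail if $m_n$ oscillated rapidly. Real gates exclude such oscillation.

**Lemma 5.2 (Bias Controls the Jacobian).** *Under Assumption 4.1, for $n\le N$,*
$$\mathbb E\|J_n-I\|_F^2\lesssim\ln^4(N\Lambda)\,\big(\mathbb E|m_n-w|^2+N^{-2}\big).$$

### 5.2 A Blaschke Certificate

The remaining step of the lower bound is deterministic.

**Lemma 5.3 (Certificate).** *Let $S\ge d$, $0<\eta\le\frac12$ and $\gamma=1-\eta$. All matrices of the form (6) satisfy*
$$\sum_{n\ge0}\gamma^n\|J_n-I\|_F^2+\sum_{i,j\ge0}\gamma^{i+j}\|K_{ij}\|_F^2\gtrsim\eta^{-1/2}\exp\big(-2\pi\sqrt{S/d}\big).$$

Selection enters (6) through the vectors $p_s'$. We test (6) against a matrix-valued analytic function whose derivative annihilates $r_s$ at $\lambda_s$, which removes their effect. These $S$ conditions are spread over $d$ directions, and this produces the ratio $S/d$.

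### 5.3 A Running Mean from Gates

For the upper bound, define
$$F_i(\theta)=\frac{d}{d\theta}\big[\theta(1-\theta)^i\big],\qquad F(\theta)=(F_i(\theta))_{i\ge0}.$$

**Lemma 5.4 (Building Blocks).** *Let $0<\theta\le\frac14$. Heads of the form (3), with readout weights at most $4N^{10}$ in absolute value, compute the following for all $n\le N$ simultaneously.*

1. *With $d$ heads: $x_q^\top\sum_{i<n}\theta(1-\theta)^ix_{n-i}y_{n-i}$, exactly.*
2. *With $2d$ heads: $x_q^\top\sum_{i<n}F_i(\theta)x_{n-i}y_{n-i}$, with $L^2$ error $\lesssim N^{-2}$.*
3. *With $4d$ heads: $\theta(1-\theta)^{n-1}x_q^\top\sum_{t\le n}x_ty_t$, with $L^2$ error $\lesssim n\theta^2(1-\theta)^{n-1}+N^{-2}$.*

Only the third block uses selection. Since
$$\int_0^\tau(1-\theta)^{n-1}d\theta=\frac{1-(1-\tau)^n}{n},$$
a quadrature rule over $\theta$ turns it into an approximate running mean. The first two blocks then cancel the bias that the quadrature leaves. The variance they add is the squared error in the next lemma.

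**Lemma 5.5 (Quadrature).** *Let $0<\tau\le\frac14$ and $L\ge1$. There are at most $6L^2/\pi^2+1$ nodes $\theta_j\in(0,\tau)$, with weights $0<q_j\le5\theta_j$, such that*
$$\Big\|\int_0^\tau F(\theta)\,d\theta-\sum_jq_jF(\theta_j)\Big\|_2^2\lesssim\tau e^{-2L},$$
*and, for all $n\ge1$,*
$$\sum_jq_j(1-\theta_j)^{n-1}\lesssim\frac1n,\qquad\sum_jq_j\theta_j(1-\theta_j)^{n-1}\lesssim\frac1{n^2}.$$

## 6 Conclusion

Selection allows one Mamba layer to emulate a decaying step size and to learn at the optimal rate at all context lengths up to $N$. This takes $\Theta(d\log^2N)$ states. At any fixed state size, the constant-step algorithm found by Jiang et al. has the optimal regret exponent once its step size is retuned.

**Limitations.** The constants $\frac12$ and $2\pi$ in Theorem 4.1 do not match, and we do not know whether the polylogarithmic factor is needed. Theorem 4.1(a) requires label noise. It does not cover complex gates, convolutions across tokens, normalization of the state, or several layers. Our construction uses cancellation between heads with polynomially large readout weights. We do not show that training finds it, and we report no experiments.

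# Appendix

## A Basic Calculations

**Weighted Averages.** Given $w$, the vectors $x_ty_t$ are independent with mean $w$. Their variance, averaged over $w$, is
$$V:=\mathbb E|x_ty_t-w|^2=d(d+1+\sigma^2).$$
For deterministic weights $k_t$, the predictor $x_q^\top\sum_tk_tx_ty_t$ therefore has
$$2\mathcal L_n=d\Big(1-\sum_tk_t\Big)^2+V\sum_tk_t^2.\tag{8}$$
The weights $\tau(1-\tau)^i$ at age $i$ give $2\mathcal R_N\le(d/\tau+VN\tau)/(2-\tau)$. Taking $\tau=\sqrt{d/(VN)}$ yields the constant-step regret quoted in Section 4.

**Changing the Task.** Let $\mathbf 1_k$ be the $k$-th basis vector of $\mathbb R^d$. For one token, the likelihood ratio of the task $w+z\mathbf 1_k$ against the task $w$ is
$$Y_z=\exp\big(zx_k\xi/\sigma-z^2x_k^2/(2\sigma^2)\big).$$
Put $\chi=x_k^2+\xi^2$, an exponential variable with mean $2$. For complex $z$ with $|z|\le\sigma\rho$ and $\rho\le\frac18$, the exponent has modulus at most $\rho\chi$. Hence
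$$|Y_z-1|\le e^{\rho\chi}-1,\qquad\mathbb E_w|Y_z|^2\le\mathbb Ee^{2\rho\chi}\le2.\tag{9}$$

If $\mathbb E_w|f(e)|^2<\infty$, then $\mathbb E_w[fY_z]$ is a holomorphic extension of $\mathbb E_{w+z\mathbf 1_k}f$ to $|z|<\sigma/8$. Its derivative at $0$ is $\sigma^{-1}\mathbb E_w[f\xi x_k]$. In particular $\mathbb E_wY_z=1$.

If $f\in L^2$, this applies at almost every $w$. Since the radius is fixed, $w\mapsto\mathbb E_wf$ is then smooth along almost every coordinate line.

## B Proof of Theorem 4.1

**Part (a).** The posterior covariance of $w$ is $(I+\sigma^{-2}\sum_{t\le n}x_tx_t^\top)^{-1}$. The trace of the inverse is convex, so $2\mathcal L_n\ge d/(1+n/\sigma^2)$. This gives $\mathcal R_N\gtrsim\ln N$.

Put $\ell=\ln(N\Lambda)$ and $\eta=20\ell/N$. If $\eta>\frac12$, then $\sqrt N/\ell^5\lesssim1$ and we are done. Otherwise let $\mathcal Q(w)$ be the left side of Lemma 5.3.

By (5), (7) and Lemma 5.2, the terms of $\mathcal Q$ with $n<N$, and those with $i+j+1<N$, have total expectation $\lesssim\ell^4(\mathcal R_N+1)$.

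For the other terms, note that $\|h_n\|_{L^2}\le(n+1)\Lambda$, so $\mathbb E|\hat w_n-w|^2\lesssim n^2\Lambda^4$. Also $\|J_n\|_F^2\le n\sum_{i+j=n-1}\|K_{ij}\|_F^2$. By (7), these terms have total expectation
$$\lesssim\Lambda^4\sum_{n\ge N}n^3e^{-\eta n}\lesssim\Lambda^4e^{-\eta N/2}\eta^{-4}\le\Lambda^4(N\Lambda)^{-10}N^4\le1.$$
Thus $\mathbb E\mathcal Q\lesssim\ell^4\mathcal R_N$. By Lemma 5.1, Lemma 5.3 applies at almost every $w$, and it gives $\mathcal Q\gtrsim\sqrt{N/\ell}\,\exp(-2\pi\sqrt{S/d})$. This proves (a).

**Part (b).** If $S<11d$, the first block of Lemma 5.4 with $\theta=1/(4\sqrt N)$ has $\mathcal R_N\lesssim\sqrt N$ by (8), which suffices. Otherwise set
$$L=\min\big\{\tfrac12\sqrt{S/d-7},\ \tfrac12\ln N\big\}\ge1,\qquad\tau=\frac{e^L}{4\sqrt N}\le\frac14,$$
and take the nodes and weights of Lemma 5.5. Form the layer that adds

- block 1 at $\theta=\tau$,
- block 2 at each $\theta_j$, multiplied by $-q_j$, and
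- block 3 at each $\theta_j$, multiplied by $q_j/\theta_j$.

It has at most $d+6d(6L^2/\pi^2+1)\le d(4L^2+7)\le S$ heads. There are $\lesssim\ln^2N$ of them, with readout weights at most $20N^{10}$, so $\Lambda\le N^{11}$.

Define
$$\psi_n=\sum_jq_j(1-\theta_j)^{n-1},\qquad\kappa_i=\tau(1-\tau)^i-\sum_jq_jF_i(\theta_j).$$
For $1\le n\le N$, Lemmas 5.4 and 5.5 show that
$$\hat y_n=x_q^\top\sum_{i<n}(\psi_n+\kappa_i)\,x_{n-i}y_{n-i}$$
up to an $L^2$ error
$$\lesssim n\sum_jq_j\theta_j(1-\theta_j)^{n-1}+N^{-2}\ln^2N\lesssim\frac1n.$$

Since $\sum_{i<n}F_i(\theta)=n(1-\theta)^{n-1}$, the weights $\psi_n+\kappa_i$ sum to exactly $1-(1-\tau)^n$. Since $\tau(1-\tau)^i=\int_0^\tau F_i$, Lemma 5.5 gives $\|\kappa\|_2^2\lesssim\tau e^{-2L}$. It also gives $n\psi_n^2\lesssim1/n$. By (8),
$$\mathcal L_n\lesssim e^{-2\tau n}+\frac1n+\tau e^{-2L}.\tag{10}$$
Also $\mathcal L_0\lesssim1$. Summing over $n<N$,
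$$\mathcal R_N\lesssim\tau^{-1}+\ln N+N\tau e^{-2L}\lesssim\sqrt Ne^{-L}+\ln N.$$
This proves (b), because $\sqrt{S/d-7}\ge\sqrt{S/d}-\sqrt7$.

**Part (c).** If $S\ge d(\ln^2N+7)$, then $L=\frac12\ln N$ and $\tau=\frac14$, so (10) gives the first claim. For the converse, take logarithms in (a) to get $2\pi\sqrt{S/d}\ge(\varepsilon-o(1))\ln N$. ∎

## C Complete Proofs of the Lemmas

### C.1 Proof of Lemma 5.1

Let $\lambda_s=\mathbb E_wa_s(e)$, $\bar b_s=\mathbb E_wb_s(e)$ and $\bar h_{j,s}=\mathbb E_wh_{j,s}$. The tokens are independent given $w$, so
$$\bar h_{j+1,s}=\lambda_s\bar h_{j,s}+\bar b_s,\qquad\text{and hence}\qquad\bar h_{j,s}=h_{0,s}+(\bar h_{1,s}-h_{0,s})\sum_{l<j}\lambda_s^l.\tag{11}$$

The coordinate $h_{i+j+1,s}$ equals $a_s(e_{j+1})h_{j,s}+b_s(e_{j+1})$ times $i$ later gates, plus terms that are independent of $e_{j+1}$. The derivative formula of Appendix A therefore gives
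$$K_{ij}=\sum_s\lambda_s^i\,r_s\big(\bar h_{j,s}\nabla\lambda_s+\nabla\bar b_s\big)^\top.$$
With (11), this is the first formula in (6), for $p_s=h_{0,s}\nabla\lambda_s+\nabla\bar b_s$ and $p_s'=(\bar h_{1,s}-h_{0,s})\nabla\lambda_s$. Differentiating the recursion in (11) gives the second formula.

Given $w$, the constant $1$ and the variables $\xi_tx_{t,k}$ are orthonormal. Bessel's inequality gives (7). ∎

### C.2 Proof of Lemma 5.2

Fix $k\in[d]$, put $\rho=1/(8\ln N)$, and let $z$ be complex with $|z|\le\sigma\rho$.

**The gates remain stable.** Let $\varsigma\in\{-1,1\}$ satisfy $\varsigma\lambda_s(w)=|\lambda_s(w)|$. Because $a_s\in[-1,1]$, we have $\mathbb E_w|a_s-\varsigma|=1-|\lambda_s(w)|$. Moreover,
$$\lambda_s(w+z\mathbf 1_k)-\lambda_s(w)=\mathbb E_w[(a_s-\varsigma)(Y_z-1)].$$
By (9), $|Y_z-1|\le1$ on the event $\rho\chi\le\ln2$. The complementary event contributes at most
$$2\,\mathbb E\big[e^{\rho\chi};\ \rho\chi>\ln2\big]\le\tfrac83\,e^{-3\ln2/(8\rho)}\le3N^{-2}.$$
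Hence $|\lambda_s(w+z\mathbf 1_k)|\le1+3N^{-2}$, and its first $N$ powers have modulus at most $e$.

**Derivative bounds.** Put $f(w)=m_n(w)-w$. By (5), (9) and the recursion in (11),
$$|f(w+z\mathbf 1_k)|\le\Lambda+e\Lambda\Big(\Lambda+N\sqrt{2\,\mathbb E_w|b|^2}\Big)+|w|+\sigma.$$
Write $\|\cdot\|$ for the $L^2$ norm over $w$. The right side has norm $\lesssim N\Lambda^2$. Cauchy's estimate gives, uniformly in $\nu\ge1$,
$$\|\partial_k^\nu f\|\lesssim\nu^\nu(\sigma\rho)^{-\nu}N\Lambda^2.$$

**Interpolation.** Expand $f=\sum_jf_j$ by Hermite degree in $w_k$. Then
$$\|\partial_k^\nu f\|^2=\sum_jj(j-1)\cdots(j-\nu+1)\|f_j\|^2.$$
For $j>D\ge2\nu$, the coefficient is at least $j(D/2)^{\nu-1}$. Splitting the sum for $\|\partial_kf\|^2$ at $D$,
$$\|\partial_kf\|^2\le D\|f\|^2+(2/D)^{\nu-1}\|\partial_k^\nu f\|^2\lesssim D\Big(\|f\|^2+\Big(\frac{2\nu^2}{D\sigma^2\rho^2}\Big)^{\nu}N^2\Lambda^4\Big).$$
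Choose $\nu=\lceil4\ln(N\Lambda)\rceil$ and $D=2\nu+2e\nu^2/(\sigma\rho)^2\lesssim\ln^4(N\Lambda)$. The second term in the bracket is then at most $e^{-\nu}N^2\Lambda^4\le N^{-2}$. Sum over $k$. ∎

### C.3 Proof of Lemma 5.3

Let $\mathcal Q$ denote the left side. Put $T=\eta^{-1/2}$ and $L=\pi\sqrt{S/d}\ge\pi$. We must show $\mathcal Q\gtrsim Te^{-2L}$. If $L>\ln T$, the term $\|J_0-I\|_F^2=d$ suffices. So assume $L\le\ln T$.

**Step 1: A matrix Blaschke product.** Let $\mu_s=\gamma\lambda_s\in(-1,1)$ and $\beta_s(z)=(z-\mu_s)/(1-\mu_sz)$. Start from $\Theta_0=I$. Let $E_s$ be a real rank-one orthogonal projection whose range contains $\Theta_{s-1}(\mu_s)r_s$, and set
$$\Theta_s(z)=\big(I-E_s+\beta_s(z)E_s\big)\Theta_{s-1}(z).$$
The function $\Theta=\Theta_S$ is holomorphic near the closed unit disc, has operator norm at most $1$ on it, and is real for real $z$. By construction,
$$\Theta(\mu_s)r_s=0\quad\text{for all }s,\qquad\det\Theta=\prod_s\beta_s.$$

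Let $G(z)=T/(1+T(1-z))^2$ and define
$$P(z)=\int_z^1G(u)\,\Theta(u)^\top\Theta(u)\,du=\sum_nP_nz^n,\qquad Q(z)=\frac{P(z)}{1-z}=\sum_nQ_nz^n.$$
Both are holomorphic near the closed disc. Since $K_{ij}$ grows at most linearly, all series below converge absolutely.

**Step 2: An exact identity.** Put $\Phi(z)=Q(\gamma z)$, with coefficients $\Phi_n=\gamma^nQ_n$. Put
$$\Omega_n=\Phi_n-\Phi_{n+1}=\gamma^n(\eta Q_{n+1}-P_{n+1}).$$
We claim that
$$\sum_{i,j}\Omega_{i+j}K_{ij}=\eta\sum_{i,j}\gamma^j\Phi_iK_{ij}.\tag{12}$$
By (6), it suffices to compare the two weightings on two scalar arrays, and then apply the results to $r_s$.

On the array $\lambda^i$, both weightings give $\Phi(\lambda)$. On the array $\lambda^i\sum_{l<j}\lambda^l=\sum_{l=i}^{i+j-1}\lambda^l$, they give respectively
$$\sum_l(l+1)\Phi_{l+1}\lambda^l=\Phi'(\lambda)\qquad\text{and}\qquad\frac{\gamma\,\Phi(\lambda)}{1-\gamma\lambda}.$$
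Since $(1-\gamma z)\Phi(z)=P(\gamma z)$, the difference is $\gamma P'(\gamma\lambda)/(1-\gamma\lambda)$. At $\lambda=\lambda_s$, this matrix annihilates $r_s$ by Step 1. This proves (12).

The left side of (12) equals $\sum_n\Omega_nJ_{n+1}$, and $\sum_n\Omega_n=P(0)$. Therefore
$$P(0)=\sum_n\gamma^n(\eta Q_{n+1}-P_{n+1})(I-J_{n+1})+\eta\sum_{i,j}\gamma^{i+j}Q_iK_{ij}.\tag{13}$$

**Step 3: The right side of (13) is small.** Let $|z|=1$ and $0\le t\le1$. Then $\mathrm{Re}(1-tz)\ge0$ and $|1-tz|\ge\frac13\big((1-t)+|1-z|\big)$. Integrating along the segment $[0,z]$ gives, in operator norm,
$$\|P(z)-P(0)\|\le\int_0^1\frac{18\,T\,dt}{(1+T|1-z|+T(1-t))^2}\le\frac{18}{1+T|1-z|}.$$
We have $\|P(0)\|\le1$. Since $|G|\le T$ on the disc, we also have $\|P(z)\|\le T|1-z|$. Hence $\|Q(z)\|\le\min\{T,\,19/|1-z|\}$. Parseval's identity yields
$$\sum_{n\ge1}\|P_n\|_F^2\lesssim\frac1T,\qquad\sum_{n\ge0}\|Q_n\|_F^2\lesssim T.$$
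Take traces in (13) and apply Cauchy–Schwarz, using $\gamma^{2n}\le2\gamma^{n+1}$ and $\sum_j\gamma^j=1/\eta$:
$$\operatorname{tr}P(0)\lesssim\big(\eta\sqrt T+T^{-1/2}+\sqrt{\eta T}\big)\sqrt{\mathcal Q}\lesssim\sqrt{\mathcal Q/T}.\tag{14}$$

**Step 4: The left side of (13) is large.** Applying the AM–GM inequality to the squared singular values of $\Theta$,
$$\operatorname{tr}P(0)=\int_0^1G\,\|\Theta\|_F^2\,dz\ge d\int_0^1G\prod_s|\beta_s|^{2/d}\,dz.$$
Substitute $\frac{1-z}{1+z}=\frac{e^t}{2T+1}$. The interval $t\in[-L,L]$ corresponds to a subinterval of $(0,1)$, and
$$G\,|dz|=\frac{2T}{2T+1}\,\frac{e^t\,dt}{(1+e^t)^2}\ge\tfrac16e^{-|t|}dt,\qquad|\beta_s|=\tanh\frac{|t-t_s|}2$$
for some real $t_s$. Since $\int_{\mathbb R}\ln\tanh(|t|/2)\,dt=-\pi^2/2$, Jensen's inequality on $[-L,L]$ gives
$$\operatorname{tr}P(0)\ge\frac{dL}3\exp\Big(-\frac L2-\frac{\pi^2S}{2dL}\Big)\ge d\,e^{-L}.$$
Together with (14), this gives $\mathcal Q\gtrsim Te^{-2L}$. ∎

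### C.4 Proof of Lemma 5.4

Let $\epsilon=N^{-5}$, and choose $b_\Delta$ with $\mathrm{sigmoid}(b_\Delta)=\theta$.

**Block 1.** For each $k\in[d]$, take $w_\Delta=0$, $u_t=y_t$, $B_t=x_{t,k}$ and $C_t=x_{t,k}/(1-\theta)$. The query writes nothing and multiplies the state by $1-\theta$. The outputs sum to the stated quantity.

**Block 2.** Take the difference quotient of block 1 at $\theta+\epsilon$ and $\theta$. For $i<N$, the second derivative of $\theta(1-\theta)^i$ on $[0,1]$ is $\lesssim N^2$. The output error is therefore $\lesssim\epsilon N^3=N^{-2}$.

**Block 3.** Take $B_t=u_t=1$ and $w_\Delta^\top e_t=s\,x_{t,k}+s'y_t$. After the query, the state is $1-\Psi_k(s,s')$, where
$$\Psi_k(s,s')=\exp\Big(-\sum_t\mathrm{softplus}(b_\Delta+s\,x_{t,k}+s'y_t)\Big).$$
Sums over $t$ here include the query, whose label entry is $0$. The first two derivatives of softplus at $b_\Delta$ are $\theta$ and $\theta(1-\theta)$. Hence
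$$-\partial_s\partial_{s'}\Psi_k(0,0)=(1-\theta)^{n+1}\Big[\theta(1-2\theta)\sum_tx_{t,k}y_t-\theta^2\,\Xi_k\Big],\qquad\Xi=\sum_{t\ne t'}x_ty_{t'}.$$

For each $k$, use the four heads $(s,s')=(\epsilon,\epsilon),(\epsilon,0),(0,\epsilon),(0,0)$. Give them the readouts
$$C_t=\pm\frac{x_{t,k}}{\epsilon^2(1-\theta)^2(1-2\theta)},$$
with signs $+,-,-,+$. These weights are at most $4N^{10}$. The constants $1$ cancel, and the outputs form a mixed difference quotient of $-\Psi_k$.

We have $\Psi_k\le1$, and the first three derivatives of softplus are bounded by $1$. So all third derivatives of $\Psi_k$ are at most $5Z^3$ in absolute value, where $Z=\sum_t(|x_{t,k}|+|y_t|)$. Replacing the difference quotient by the derivative therefore costs $\lesssim\epsilon N^3=N^{-2}$ in $L^2$. Up to this error, the total output is
$$\theta(1-\theta)^{n-1}x_q^\top\sum_tx_ty_t-\frac{\theta^2(1-\theta)^{n-1}}{1-2\theta}\,x_q^\top\Xi.$$
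The tokens are centered and independent given $w$, so
$$\mathbb E(x_q^\top\Xi)^2=n(n-1)V+n\,d(d+2)(d+\sigma^2)\lesssim n^2.$$
This gives the stated error. ∎

### C.5 Proof of Lemma 5.5

We use Theorem 5.1 of Trefethen and Weideman (2014). Suppose $f$ is analytic in the strip $|\mathrm{Im}\,s|<a$, tends to $0$ uniformly there as $|s|\to\infty$, and has $L^1$ norm at most $M$ on every horizontal line of the strip. Then, for every $\delta>0$,
$$\Big|\int_{\mathbb R}f-\delta\sum_{j\in\mathbb Z}f(j\delta)\Big|\le\frac{2M}{e^{2\pi a/\delta}-1}.$$

Put $\theta(s)=\tau/(1+e^s)$ and $\omega(s)=-\theta'(s)=\tau e^s/(1+e^s)^2$. Then $\int_0^\tau F=\int_{\mathbb R}\omega(s)F(\theta(s))\,ds$.

For $|\mathrm{Im}\,s|<\pi/4$, we have $|1+e^s|\ge\max\{1,|e^s|\}$ and $|\arg\theta|\le\pi/4$. Since $|\theta|\le\frac14$, it follows that $|1-\theta|^2\le1-|\theta|$. From $F_i=(1-\theta)^i-i\theta(1-\theta)^{i-1}$, we get $\|F(\theta)\|_2^2\le6/|\theta|$. Therefore
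$$\|\omega(s)F(\theta(s))\|_2\le\sqrt{6\tau}\,\min\big\{e^{\mathrm{Re}\,s},\,e^{-\mathrm{Re}\,s/2}\big\}.\tag{15}$$

Take $\delta=\pi^2/(2L)\le5$, $\theta_j=\theta(j\delta)$ and $q_j=\delta\,\omega(j\delta)\le5\theta_j$. Apply the quoted theorem, with $a=\pi/4$, to the inner product of the integrand with any finitely supported unit vector. It shows that the infinite rule has error $\lesssim\sqrt\tau e^{-L}$. By (15), discarding the nodes with $j\delta\notin[-L,2L]$ adds an error $\lesssim\sqrt\tau e^{-L}$. At most $3L/\delta+1=6L^2/\pi^2+1$ nodes remain.

For $s\in[j\delta,(j+1)\delta]$, we have $e^{-\delta}\theta_j\le\theta(s)\le\theta_j$ and $\omega(s)\ge e^{-\delta}\omega(j\delta)$. Comparing each term with the integral over this interval, the two remaining sums are at most
$$e^{\delta}\int_0^1(1-\theta)^{n-1}d\theta=\frac{e^\delta}{n}\qquad\text{and}\qquad e^{2\delta}\int_0^1\theta(1-\theta)^{n-1}d\theta=\frac{e^{2\delta}}{n(n+1)}.\qquad∎$$

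## D Proofs of the Comparison Results

### D.1 Proof of Theorem 4.2

Both parts reduce to the scalar bias–variance problem behind the floor of Arda et al. (2026). We include a short proof.

**Lemma D.1.** *Fix $v>0$. Uniformly over real sequences $(k_i)$,*
$$\sum_{n<N}\Big[\Big(1-\sum_{i<n}k_i\Big)^2+v\sum_{i<n}k_i^2\Big]\ge(1-o(1))\sqrt{vN}.$$

*Proof.* Call the left side $W$. Put $f_n=1-\sum_{i<n}k_i$ and $M=\lceil N^{3/4}\rceil$. Then
$$W\ge\sum_{n\le M}f_n^2+v(N-M)\sum_{i<M}k_i^2.$$
For every $n\le M$, Cauchy–Schwarz and AM–GM give
$$1-f_n^2=\sum_{i<n}k_i(f_i+f_{i+1})\le\frac{W}{\sqrt{v(N-M)}}.$$
Some $n\le M$ has $f_n^2\le W/M$. Hence $1\le W\big(1/M+1/\sqrt{v(N-M)}\big)$. ∎

**Part (a).** Let $\Pi$ be the orthogonal projection onto the given subspace. Write $\Pi w=\rho\,\omega$ with $|\omega|=1$, and put $\Pi'=\Pi-\omega\omega^\top$. Index the tokens by their age $i=0,1,\dots$. They are i.i.d. given $w$, so every $\mathcal L_n$ can be computed on this one sequence.

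Put $\zeta_i=\omega^\top x_i$. Let $\mathcal H$ be generated by $\rho$, $(I-\Pi)w$, and all $(I-\Pi)x_i$, $\zeta_i$ and $\xi_i$. All labels and context gates are $\mathcal H$-measurable. The direction $\omega$ is uniform and independent of $\mathcal H$. Given $(\mathcal H,\omega)$, the vectors $\Pi'x_i$ are independent with law $\mathcal N(0,\Pi')$.

In (2), $\Pi x_i$ enters the state only through $B_i$, and it does so linearly. Hence
$$\Pi\hat w_n=\sum_{i<n}M_i\Pi x_i+\mu_n,$$
where $M_i=\Pi M_i\Pi$ and $\mu_n$ are $\mathcal H$-measurable, and $M_i$ does not depend on $n$. Put
$$\alpha_i=\frac{\operatorname{tr}M_i}{p},\qquad k_i=\frac{\mathbb E[\rho\zeta_i\alpha_i]}{p}.$$
Cauchy–Schwarz gives $\mathbb E\alpha_i^2\ge pk_i^2$.

The conditional variance of $\Pi\hat w_n$ given $(\mathcal H,\omega)$ has expectation
$$\sum_{i<n}\mathbb E\|M_i\Pi'\|_F^2=\frac{p-1}p\sum_{i<n}\mathbb E\|M_i\|_F^2\ge(p-1)\sum_{i<n}\mathbb E\alpha_i^2\ge p(p-1)\sum_{i<n}k_i^2.$$
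Averaging over $\omega$ also gives $\mathbb E[w^\top\Pi\hat w_n]=p\sum_{i<n}k_i$. By Cauchy–Schwarz against $\Pi w$, the conditional bias has mean square at least $p(1-\sum_{i<n}k_i)^2$. Thus
$$2\mathcal L_n\ge p\Big[\Big(1-\sum_{i<n}k_i\Big)^2+(p-1)\sum_{i<n}k_i^2\Big].$$
Apply Lemma D.1 with $v=p-1$.

**Part (b).** The matrix $\bar A=\mathbb EA(x)$ does not depend on $w$. The computation in Section C.1 now gives $K_{ij}=R\bar A^i\nabla\bar b$, where $\nabla\bar b$ is the Jacobian of $\mathbb E_wb$. This does not depend on $j$. Inequality (7) and the formula for $J_n$ still hold.

Put $k_i=\mathbb E\operatorname{tr}K_{i0}/d$, so that $\mathbb E\|K_{ij}\|_F^2\ge dk_i^2$. Gaussian integration by parts gives
$$\mathbb E[w^\top m_n]=\mathbb E\operatorname{tr}J_n=d\sum_{i<n}k_i.$$
By (7) and Cauchy–Schwarz against $w$,
$$2\mathcal L_n\ge d\Big[\Big(1-\sum_{i<n}k_i\Big)^2+\sigma^2\sum_{i<n}k_i^2\Big].$$
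Apply Lemma D.1 with $v=\sigma^2$. ∎

### D.2 Proof of Proposition 4.3

A triangular transition lets autonomous clocks modulate the writes, as an earlier layer could. Let $M=\max\{2,N^{1/(2m+1)}\}$. For $k\le m$, set $\lambda_k=1-M^{-2k}$ and $\mu_k=1-M^{-(2k-1)}$, and set $\mu_{m+1}=1$.

Use $m$ scalar states that hold $\mu_1^t,\dots,\mu_m^t$. Use $m$ further states $g_k\in\mathbb R^d$, initially zero, with
$$g_{k,t}=\lambda_kg_{k,t-1}+v_k(t-1)\,x_ty_t,\qquad v_k(j)=(\mu_{k+1}-\lambda_k)\mu_{k+1}^j+(\lambda_k-\mu_k)\mu_k^j.$$
This recurrence is affine in the state and lower triangular. Predict $\hat y_n=x_q^\top\sum_kg_{k,n}$.

We have $\sum_{i+j=n-1}\lambda_k^iv_k(j)=\mu_{k+1}^n-\mu_k^n$. The total weight therefore telescopes to $1-\mu_1^n$, and the bias terms in (8) sum to at most $dM$.

For the variance, note that
$$\sum_{i\ge0}\lambda_k^i\lambda_l^i\le M^{k+l}\,2^{-|k-l|},\qquad\sum_{j<N}v_k(j)^2\le4M^{1-2k}.$$
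For $k=m$, the second bound uses $N\le M^{2m+1}$. It follows that
$$\sum_{i\ge0}\sum_{j<N}\Big(\sum_k\lambda_k^iv_k(j)\Big)^2\le3\sum_kM^{2k}\sum_{j<N}v_k(j)^2\le12\,mM.$$
By (8), $2\mathcal R_N\le dM+12\,VmM\lesssim mN^{1/(2m+1)}$. ∎
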